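# Can the q-Function Be Learned by Minimizing a Loss?

Claude

*Autonomous unpublished manuscript*

### Abstract

Jia and Zhou (2023, 2025) characterize the value function and the q-function of a policy by a martingale condition, which holds exactly on every grid on which actions are sampled. We ask whether this pair also minimizes the expectation of some loss computed from one episode, as its on-policy counterpart does in discrete time. In state dimension at least two the answer is no, for every policy and every grid. We exhibit a family of environments in which any differentiable loss that is always stationary at the true pair cannot distinguish a q-function from one that ranks the actions in reverse. Exact losses do exist for two episodes, and for one episode in monotone scalar problems. We also determine what the martingale loss learns. Its bias persists as the mesh tends to zero and is proportional to $1-1/n$, where $n$ is the number of observations per action.

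**Keywords:** continuous-time reinforcement learning, q-function, martingale loss, double sampling, elicitability

## 1 Introduction

Jia and Zhou (2023) identify the value function $J$ and the q-function $q$ of a stochastic policy as the only normalized pair $(\hat J,\hat q)$ for which

$$\hat M_t=\hat J(t,X_t)+\int_0^t (r-\hat q)(s,X_s,a_s)\,ds \tag{1}$$

is a martingale. Their erratum (Jia and Zhou, 2025) proves this for actions drawn on a time grid and held in between. The characterization carries no discretization error, however coarse the grid. One of their ways of turning it into an algorithm is to minimize the *martingale loss* $\mathbb E\int_0^T(\hat M_T-\hat M_t)^2dt$. This presupposes that the characterization can be recast as a minimization. We ask whether it can, with this loss or with any other.

### 1.1 The Issue with Minimizing a Loss

Two results suggest a positive answer. For policy evaluation alone, minimizing the martingale loss amounts to minimizing the mean-square value error (Jia and Zhou, 2022). In discrete time, the value and advantage functions jointly minimize the corresponding on-policy least-squares criterion (Pan et al., 2022). Neither argument covers (1), where $\hat M_T$ depends on $\hat q$ and the state moves while the action is held.

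The classical negative results concern particular methods. The temporal-difference update is not a gradient (Barnard, 1993), and the squared Bellman residual requires two independent successors of each state (Baird, 1995). Remedies use pairs of samples (Feng et al., 2019) or accept a bias (Zhu et al., 2020). In continuous time, Jia et al. (2025) bound the discretization bias of the martingale orthogonality conditions. Asero et al. (2026) and Ren et al. (2026) extend q-learning to nonsmooth and mean-field problems.

We know of no result that excludes all losses at once. In statistical language, the question is whether $(J,q)$ is *elicitable* (Osband, 1985; Fissler and Ziegel, 2016), and from how many observations (Casalaina-Martin et al., 2017). The usual obstruction, nonconvex level sets, is absent because the martingale condition is linear in the law of the data.

### 1.2 Episodes, Candidates and Losses

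Fix a horizon $T$, an initial state $x_0\in\mathbb R^d$, a temperature $\gamma>0$ and a closed Euclidean action set $\mathcal A$. The discount rate is zero.

The policy $\pi(a|t,x)$ is a density with support $\mathcal A$. It is weakly continuous in $(t,x)$, and Lipschitz in $x$ in total variation, uniformly in $t$. We assume that $\int|a|^p\pi\,da\le C_p(1+|x|^p)$ for all $p\ge2$, and that $r_0(t,x):=\gamma\int\pi\log\pi\,da$ is continuous with polynomial growth. Write $\bar f(t,x)=\int f(t,x,a)\pi(a|t,x)\,da$. We call $f$ *centered* if $\bar f=0$. We call it *regular* if $f,\partial_tf,\nabla_xf,\nabla_x^2f$ are continuous with polynomial growth in $(x,a)$.

An *environment* consists of continuous functions $b,\sigma,r,h$. Here $b,\sigma$ are uniformly Lipschitz in $x$ with linear growth in $(x,a)$, and the rewards $r,h$ have polynomial growth. Put $\Sigma=\sigma\sigma^\top$ and

$$\mathcal L^a=\partial_t+b(t,x,a)\cdot\nabla+\tfrac12\Sigma(t,x,a):\nabla^2 .$$

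The exploratory process $\tilde X$ has drift $\bar b$ and covariance $\bar\Sigma$, and is assumed unique in law. Define

$$J(t,x)=\mathbb E_{t,x}\Big[h(\tilde X_T)+\int_t^T(\bar r-r_0)(s,\tilde X_s)\,ds\Big],\qquad q=\mathcal L^aJ+r .$$

We consider environments in which $J$ is regular.

Given a grid $0=t_0<t_1<\dots<t_k=T$, draw $a_{t_i}\sim\pi(\cdot|t_i,X_{t_i})$ with fresh randomness, hold it until $t_{i+1}$, and let

$$dX_t=b(t,X_t,a_t)\,dt+\sigma(t,X_t,a_t)\,dW_t,\qquad X_0=x_0 .$$

All moments of $X_t$, and hence of $a_t$, are bounded uniformly in $t$ and the grid (Jia et al., 2025, Lemma 3.1). We abbreviate $f_t=f(t,X_t,a_t)$. An *episode* is the complete record of states, actions and rewards on $[0,T]$.

A *candidate* is a pair $(\hat J,\hat q)$, with $\hat J$ regular and $\hat q$ continuous of polynomial growth, such that $\hat J(T,\cdot)=h$ and $\hat q-r_0$ is centered. These two constraints are (8) in Jia and Zhou (2025). By Itô's formula,

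$$d\hat M_t=\mathcal R_t\,dt+\nabla\hat J_t^\top\sigma_t\,dW_t,\qquad \mathcal R:=\mathcal L^a\hat J+r-\hat q . \tag{2}$$

Moreover, $\mathcal R\equiv0$ if and only if the candidate is $(J,q)$. Indeed, averaging $\mathcal R=0$ over $\pi$ gives the Feynman–Kac equation of $J$.

A *loss* assigns to each candidate a measurable real function of one episode. It may depend on the policy and the grid, but not on the unknown coefficients $b,\sigma$. It need not be quadratic, additive in time, or a function of $\hat M$.

## 2 Loss Functions for q-Learning with Discretely Sampled Processes

We begin with a family of environments whose value functions and q-functions are explicit. Let $d\ge2$, $\sigma=I$, $r=r_0$ and $h(x)=x_1$. Let $\mathcal U$ be the space of bounded continuous functions of $(t,x,a)$ that are uniformly Lipschitz in $x$, and let $\Phi$ be its centered subspace.

Let $\Theta$ be the vector space of pairs $\theta=(g,\varphi)$, where $\varphi\in\Phi$, and $g(t,x_2)$ is smooth, bounded with all its derivatives, and zero at $t=T$. We identify $\theta$ with the candidate

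$$\hat J=x_1+g(t,x_2),\qquad \hat q=r_0+\varphi .$$

For $\nu\in\mathcal U$ put $\mathcal D^\nu g=\partial_tg+\nu g'+\frac12g''$, where primes denote derivatives in $x_2$. Let $\mathbb P^{\theta,\nu}$ be the law of an episode under the drift

$$b=(\varphi-\mathcal D^\nu g,\ \nu,\ 0,\dots,0). \tag{3}$$

For this drift the residual $\mathcal R$ of $\theta$ vanishes. Thus $\theta$ is the true pair under $\mathbb P^{\theta,\nu}$, whatever $\nu$ is.

Call a loss $\ell$ *differentiable* if, on each finite-dimensional subspace of $\Theta$, the map $\theta\mapsto\ell_\theta$ is continuously differentiable in mean square under each of these laws. The martingale loss is an example.

The first theorem is our main result.

**Theorem 1** *Let $d\ge2$, and let the policy and the grid be arbitrary. Let $\ell$ be a differentiable loss such that, for all $\theta\in\Theta$ and $\nu\in\mathcal U$, the true pair $\theta$ is a stationary point of $\theta'\mapsto\mathbb E^{\theta,\nu}[\ell_{\theta'}]$. Then, for all $\theta$ and $\nu$,*

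$$\varphi\longmapsto\mathbb E^{\theta,\nu}[\ell_{(0,\varphi)}]\quad\text{is constant on }\Phi .$$

*In particular, when the true pair is $(x_1,r_0+\varphi)$, the candidate $(x_1,r_0-\varphi)$ has the same expected loss. No differentiable loss has the true pair as its unique minimizer in all the environments (3).*

For the proof, fix $m\in\Phi$. Put $\theta_*=(0,m)$ and $\mathbb P=\mathbb P^{\theta_*,0}$, and let $(\mathcal F_t)$ be the augmented filtration of $(X,a)$. Under $\mathbb P$,

$$B_t=X^1_t-X^1_0-\int_0^tm_s\,ds,\qquad Y_t=X^2_t-X^2_0$$

form a planar Brownian motion. By Girsanov's theorem, $L^{\theta,\nu}=d\mathbb P^{\theta,\nu}/d\mathbb P$ is the terminal value of the stochastic exponential of

$$\int(\varphi-\mathcal D^\nu g-m)\,dB+\int\nu\,dY. \tag{4}$$

For bounded Borel $\nu$, write $\mathcal E^\nu$ for the stochastic exponential of $\int\nu\,dY$, and put $\mathbb E^\nu[D]=\mathbb E[\mathcal E_T^\nu D]$. For $\nu\in\mathcal U$ this is $\mathbb E^{\theta_*,\nu}[D]$.

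Write the orthogonal projection of $D\in L^2(\mathbb P)$ onto the stochastic integrals with respect to $(B,Y)$ as

$$\int_0^T\mathcal H(D)\,dB+\int_0^T\mathcal K(D)\,dY,$$

with predictable integrands. The map $\mathcal K$ is a contraction into $L^2(dt\otimes\mathbb P)$, whose norm we denote by $\|\cdot\|$. If $D$ is $\mathcal F_s$-measurable, then $\mathcal K(D)=0$ on $(s,T]$. All linear maps are extended to complex arguments by linearity.

The first lemma rests on the fact that a Markovian drift can record any feature of the past in the current value of $Y$.

**Lemma 2** *If $D\in L^2(\mathbb P)$ and $\mathbb E^\nu[D]=0$ for all $\nu\in\mathcal U$, then $\mathcal K(D)=0$.*

**Proof** Put $K=\mathcal K(D)$. Since $\mathcal E^\nu_T=1+\int_0^T\mathcal E^\nu\nu\,dY$ and $\mathbb E[D]=0$,

$$\mathbb E\int_0^TK_t\,\nu_t\,\mathcal E^\nu_t\,dt=0. \tag{5}$$

Every bounded Borel function is a bounded limit of elements of $\mathcal U$, almost everywhere for the occupation measure of $(t,X_t,a_t)$. Hence (5) holds for all bounded Borel $\nu$.

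Let $s\in(0,T)$ be a Lebesgue point of $t\mapsto K_t\in L^2(\mathbb P)$, and let $\psi$ be bounded and continuous. Apply (5) to $\nu1_{[0,s)}$ and to $\nu1_{[0,s)}+\psi(Y)1_{[s,s+\epsilon)}$. Subtracting, dividing by $\epsilon$ and letting $\epsilon\downarrow0$ gives

$$\mathbb E[K_s\,\psi(Y_s)\,\mathcal E^\nu_s]=0 .$$

Now take $\psi(y)=e^{iy/\epsilon}$ and $\nu=c+\epsilon u$, with $c\in\mathbb R$ and $u$ bounded and Borel. After removing a deterministic factor, we obtain

$$\mathbb E\Big[K_s\,\mathcal E_s^{\epsilon u}\exp\Big\{\Big(c+\frac i\epsilon\Big)Y_s-c\epsilon\int_0^su_t\,dt\Big\}\Big]=0 .$$

The left side is an entire function of $c$, so it also vanishes at $c=-i/\epsilon$. Letting $\epsilon\downarrow0$ then yields

$$\mathbb E\Big[K_s\exp\Big\{i\int_0^su(t,X_t,a_t)\,dt\Big\}\Big]=0 .$$

As $u$ varies, these exponentials are closed under products and conjugation, and they generate $\mathcal F_{s-}$ up to null sets. Since $K_s$ is $\mathcal F_{s-}$-measurable, the monotone class theorem gives $K_s=0$. ∎

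**Lemma 3** *Let $H$ be predictable with $\|H\|<\infty$, and let $0\le s<s'\le T$. Suppose that $\mathcal K\big(\int_0^TH_t\psi_t\,dt\big)=0$ on $(s,T]$ for every $\psi\in\Phi$ that vanishes outside the time interval $[s,s']$. Then $H=0$ on $[s,s']$.*

**Proof** Fix $\psi\in\Phi$. Apply the hypothesis to $\chi(t)\psi$ and to the real and imaginary parts of $\chi(t)e^{iY}\psi$, with $\chi$ continuous and supported in $[s,s']$. The bounded map $\mathcal K$ commutes with the time integral. Hence, for almost every $t\in(s,s')$, the variable $G=H_t\psi_t$ satisfies

$$\mathcal K(G)=\mathcal K(Ge^{iY_t})=0\quad\text{on }(s,T].$$

Fix such a $t$ off the grid, so that $G$ is $\mathcal F_{t-}$-measurable. Put $G_u=\mathbb E[G|\mathcal F_u]$ and $\zeta_u=e^{iY_u-(t-u)/2}$. The covariation of $G$ and $Y$ is constant after time $s$. Therefore

$$Ge^{iY_t}=G_s\zeta_s+\int_s^t\zeta_u\,dG_u+i\int_s^tG_{u-}\zeta_u\,dY_u ,$$

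and $\mathcal K(Ge^{iY_t})_u=iG_{u-}\zeta_u$ on $(s,t]$. It follows that $G_u=0$ for almost every $u\in(s,t)$. Letting $u\uparrow t$ gives $G=0$.

Thus $H\psi=0$ on $[s,s']$. Take $\psi=e_j-\bar e_j$, where $(e_j)$ is a sequence of bounded continuous functions of $a$ that separates probability measures. These functions $\psi$ have no common zero, because $\pi(\cdot|t,x)$ is never a point mass. ∎

**Proof of Theorem 1** For a direction $v=(g,\varphi)\in\Theta$, let $D^v$ be the derivative of $\ell$ at $\theta_*$ in the direction $v$, and put $H^v=\mathcal H(D^v)$. Both are linear in $v$. We write $H^g$ for $H^{(g,0)}$ and $H^\varphi$ for $H^{(0,\varphi)}$. Stationarity and Lemma 2 give

$$\mathbb E[D^v]=0,\qquad\mathcal K(D^v)=0. \tag{6}$$

We will show that $H^\varphi=0$ as well.

*Step 1: two symmetry relations.* Fix $\nu\in\mathcal U$ and directions $v,w$. On the plane through $\theta_*$ that they span, $\theta\mapsto L^{\theta,\nu}$ is smooth in $L^2(\mathbb P)$, because the integrands in (4) are bounded and affine in $\theta$.

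Put $\Gamma(\theta)=\mathbb E[\ell_\theta L^{\theta,\nu}]$. Stationarity at every $\theta$ gives $\partial_v\Gamma=\mathbb E[\ell_\theta\,\partial_vL^{\theta,\nu}]$, and likewise for $w$. Hence $\Gamma$ is $C^2$. Equality of its mixed derivatives at $\theta_*$ reads

$$\mathbb E[D^w\,\partial_vL]=\mathbb E[D^v\,\partial_wL].$$

For $v=(g,\varphi)$ we have $\partial_vL=\mathcal E_T^\nu\int_0^T(\varphi-\mathcal D^\nu g)\,dB$ at $\theta_*$. By the product rule, this equals $\int_0^T\mathcal E^\nu(\varphi-\mathcal D^\nu g)\,dB$ plus an integral with respect to $Y$. In view of (6),

$$\mathbb E[D^w\,\partial_vL]=\mathbb E^\nu\int_0^TH^w(\varphi-\mathcal D^\nu g)\,dt .$$

Apply this to the directions $(0,\varphi),(0,\psi)$, and then to $(0,\varphi),(g,0)$. In the second case use $\mathbb E^\nu\int H^\varphi g'\nu\,dt=\mathbb E^\nu\int H^\varphi g'\,dY$. We find that the two variables

$$\int_0^T(H^\varphi\psi-H^\psi\varphi)\,dt,\qquad \int_0^TH^\varphi g'\,dY+\int_0^T(H^\varphi\mathcal D^0g+H^g\varphi)\,dt$$

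have zero mean under every $\mathbb E^\nu$. They lie in $L^2(\mathbb P)$ and do not depend on $\nu$. Lemma 2 therefore yields

$$\mathcal K\Big(\int_0^TH^\varphi\psi\,dt\Big)=\mathcal K\Big(\int_0^TH^\psi\varphi\,dt\Big), \tag{7}$$

$$H^\varphi g'=-\mathcal K\Big(\int_0^T(H^\varphi\mathcal D^0g+H^g\varphi)\,dt\Big). \tag{8}$$

*Step 2: if $\varphi$ vanishes outside the time interval $[s,s']$, then so does $H^\varphi$.* For any $\psi\in\Phi$, the integral on the right of (7) is $\mathcal F_{s'}$-measurable. Both sides of (7) thus vanish on $(s',T]$, and Lemma 3 gives $H^\varphi=0$ on $[s',T]$.

Next let $\psi$ vanish outside $[0,s]$. What we have just proved, applied to $\psi$, shows that $H^\psi\varphi=0$. The left side of (7) is then zero, and Lemma 3 gives $H^\varphi=0$ on $[0,s]$.

*Step 3: $H^\varphi=0$ for every $\varphi\in\Phi$.* In (8) take $g=(T-t)e^{ix_2}$. Then $|g'|=T-t$ and $|\mathcal D^0g|\le C:=1+T/2$. Fix $\rho\in(0,T/2)$, and let $\epsilon\le\rho$ satisfy $C\sqrt\epsilon\le\rho/2$.

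Suppose first that $\varphi$ vanishes outside an interval of length at most $\epsilon$ contained in $[0,T-\rho]$. By Step 2, the time integral in (8) runs over this interval only. The Cauchy–Schwarz inequality gives

$$\rho\|H^\varphi\|\le\sqrt\epsilon\,\big(C\|H^\varphi\|+\|H^g\varphi\|\big),\qquad\text{so}\qquad\|H^\varphi\|\le\frac{2\sqrt\epsilon}{\rho}\|H^g\varphi\|. \tag{9}$$

For general $\varphi$, take a finite partition of unity $(\chi_j)$ of $[0,T]$ by hat functions with supports of length at most $\epsilon$. Then $H^\varphi=\sum_jH^{\chi_j\varphi}$. By Step 2, at most two terms are nonzero at almost every time, and (9) applies to every term that contributes on $[0,T-2\rho]$. Since $\sum_j\chi_j^2\le1$,

$$\|H^\varphi1_{[0,T-2\rho]}\|^2\le\frac{8\epsilon}{\rho^2}\sum_j\|H^g\chi_j\varphi\|^2\le\frac{8\epsilon}{\rho^2}\|H^g\varphi\|^2 .$$

Let $\epsilon\downarrow0$ and then $\rho\downarrow0$.

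*Step 4: conclusion.* By (6) and Step 3, $D^{(0,\varphi)}$ has mean zero and is orthogonal to all stochastic integrals with respect to $(B,Y)$. Each $L^{\theta,\nu}-1$ is such an integral, so $\mathbb E^{\theta,\nu}[D^{(0,\varphi)}]=0$. Both the base point $m$ and the direction $\varphi$ were arbitrary. Hence $m\mapsto\mathbb E^{\theta,\nu}[\ell_{(0,m)}]$ has zero derivative along every line in $\Phi$, and is constant. ∎

The next result shows that the obstruction needs all three of its ingredients: a second state variable, a single episode, and an unknown value function.

**Theorem 4** *Let the grid be arbitrary and let $\Sigma$ be uniformly positive definite. In each case below, the true pair is the unique minimizer of $\mathbb E[\ell]$.*

*(i) Let $d=1$ and $\inf|\partial_xJ|>0$, and consider the candidates with $\inf|\partial_x\hat J|>0$. Reading $\Sigma_t=d\langle X\rangle_t/dt$ from the episode, put*

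$$\hat b=\frac{\hat q-r-\partial_t\hat J-\frac12\Sigma\,\partial_x^2\hat J}{\partial_x\hat J},\qquad \ell=\int_0^T\hat b_t^2\,dt-2\int_0^T\hat b_t\,dX_t .$$

*(ii) Let $d$ be arbitrary, and take two independent episodes. Let $(\xi^j)$ be continuous functions of $(t,x,a)$, bounded by one, that separate finite signed measures. Let $I_j$ and $I_j'$ be the values of $\int_0^T\xi_t^j\,d\hat M_t$ on the two episodes, and put $\ell=\sum_j2^{-j}I_jI_j'$.*

*(iii) Let $d$ be arbitrary, let $\hat J=J$ be given, and put*

$$\ell=\int_0^T\hat q_t^2\,dt-2\int_0^T\hat q_t\,\big(dJ(t,X_t)+r_t\,dt\big).$$

**Proof** For $t$ off the grid, $(X_t,a_t)$ has full support. Indeed, the held action has full support, and given that action the state follows a nondegenerate diffusion. A continuous function that vanishes along the episode $dt\otimes\mathbb P$-almost everywhere is therefore identically zero.

(i) We have $b-\hat b=\mathcal R/\partial_x\hat J$. Hence

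$$\mathbb E[\ell]=\mathbb E\int_0^T(\mathcal R/\partial_x\hat J)_t^2\,dt-\mathbb E\int_0^Tb_t^2\,dt,$$

and the last term does not depend on the candidate.

(ii) By (2) and independence, $\mathbb E[\ell]=\sum_j2^{-j}\big(\mathbb E\int_0^T\xi_t^j\mathcal R_t\,dt\big)^2$. This is zero if and only if $\mathcal R\equiv0$.

(iii) The drift of $dJ+r\,dt$ is $q$, so $\mathbb E[\ell]=\mathbb E\int_0^T(\hat q-q)_t^2\,dt-\mathbb E\int_0^Tq_t^2\,dt$. ∎

Theorem 1 leaves open the possibility that the error of a given loss disappears as the grid is refined. We now settle this for the martingale loss.

Sample actions on the uniform grid of mesh $\Delta$, and let $\delta(t)$ be the last grid point not after $t$. Observe the system $n$ times per action, at spacing $\tau=\Delta/n$, and let $\eta(t)$ be the last observation time not after $t$. For $n=\infty$, put $\tau=0$ and $\eta(t)=t$. Define

$$\mathrm{ML}_{\Delta,n}(\hat J,\hat q)=\mathbb E\int_0^T\Big[h(X_T)-\hat J_{\eta(t)}+\int_{\eta(t)}^T(r-\hat q)_{\eta(s)}\,ds\Big]^2dt .$$

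The case $n=\infty$ is the martingale loss of (1). The case $n=1$ is the discretization used by Jia and Zhou (2023).

We minimize over the candidates $(J-g,q-f)$ with $g\in\mathcal V$ and $f\in\mathcal Q$, so the class contains the true pair. Here $\mathcal V$ is a finite-dimensional space of regular functions of $(t,x)$ that vanish at $T$, and $\mathcal Q$ is a finite-dimensional space of regular centered functions. We assume that the forms

$$|g|^2=\mathbb E\int_0^Tg(t,\tilde X_t)^2dt,\qquad\langle f,f\rangle=\mathbb E\int_0^Tt\,\overline{f^2}(t,\tilde X_t)\,dt$$

are positive definite on $\mathcal V$ and $\mathcal Q$. Put $\tilde Z_t=\int_0^ts\,\nabla J(s,\tilde X_s)\cdot\big(d\tilde X_s-\bar b(s,\tilde X_s)\,ds\big)$ and

$$\Lambda(f)=\mathbb E\int_0^T\Big[\tilde Z_t\,\overline{\mathcal L^af}(t,\tilde X_t)+t\,\overline{\nabla f^\top\Sigma\nabla J}(t,\tilde X_t)\Big]dt .$$

**Theorem 5** *Assume that $r-q$ is regular, and fix $n\in\{1,2,\dots,\infty\}$. Let $\lambda\in\mathcal Q$ be defined by $\langle\lambda,f\rangle=\Lambda(f)$ for all $f\in\mathcal Q$. For small $\Delta$, the loss $\mathrm{ML}_{\Delta,n}$ has a unique minimizer $(\hat J^\Delta,\hat q^\Delta)$ in the class above. As $\Delta\to0$,*

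$$\hat J^\Delta\to J,\qquad \hat q^\Delta\to q+\frac12\Big(1-\frac1n\Big)\lambda .$$

**Proof** Put $N_t=\int_0^t\nabla J_s^\top\sigma_s\,dW_s$ and $Z_t=\int_0^ts\,dN_s$. We use two facts.

First, let $G$ be continuous with polynomial growth, and let $w$ be bounded and 1-periodic with mean $\bar w$. Then

$$\mathbb E\int_0^Tw(t/\Delta)\,G(t,X_t,Z_t,a_t)\,dt\ \longrightarrow\ \bar w\,\mathbb E\int_0^T\bar G(t,\tilde X_t,\tilde Z_t)\,dt . \tag{10}$$

By the moment bounds and continuity, we may evaluate $G$ at $\eta(t)$ or $\delta(t)$ in place of $t$. Conditioning on the past before the draw at $\delta(t)$ then replaces $G$ by $\bar G$. It remains to see that $(X,Z)$ converges weakly to $(\tilde X,\tilde Z)$. The moment bounds give tightness. The same replacement, applied to the generator, shows that every limit solves the averaged martingale problem. This problem determines the law of the first component, and it forces the second to be the integral that defines $\tilde Z$.

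Second, for any regular $k$ and any observation time $u$,

$$\int_u^T(k_s-k_{\eta(s)})\,ds=O(\Delta),\qquad\int_u^T(k_s-k_{\delta(s)})\,ds=O(\Delta)\qquad\text{in }L^2, \tag{11}$$

uniformly in $u$. To see this, apply Itô's formula between grid points and interchange the integrals. Each expression becomes an integral of $\mathcal L^ak\,ds+\nabla k^\top\sigma\,dW$ against a deterministic weight bounded by $\Delta$.

By (11) with $k=r-q$, the bracket in the loss equals

$$N_T-N_{\eta(t)}+e_t+g_{\eta(t)}+F_t,\qquad F_t=\int_{\eta(t)}^Tf_{\eta(s)}\,ds,$$

where $e$ does not depend on $(g,f)$ and $\|e\|=O(\Delta)$. Since $g_{\eta(t)}$ is orthogonal to $N_T-N_{\eta(t)}$, the excess of the loss over its value at $(J,q)$ is

$$\|g_\eta+F\|^2+2\,\mathbb E\int_0^T(N_T-N_{\eta(t)})F_t\,dt+2\,\mathbb E\int_0^Te_t(g_{\eta(t)}+F_t)\,dt. \tag{12}$$

By (11) again, $F_t=\Delta\sum_{t<t_i<T}f_{t_i}+O(\Delta)$ in $L^2$. Because $f$ is centered, the summands are orthogonal to one another and to $g_{\eta(t)}$. Together with (10), this gives

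$$\|F\|^2=\Delta\langle f,f\rangle+o(\Delta),\qquad\mathbb E\int_0^Tg_{\eta(t)}F_t\,dt=O(\Delta),\qquad\|g_\eta\|^2\to|g|^2 .$$

For the middle term of (12), put $Z'_t=\int_0^t(\eta(u)+\tau)\,dN_u$, so that $Z'-Z=O(\Delta)$ in $L^2$. The martingale property of $N$ and Fubini's theorem give

$$\mathbb E\int_0^T(N_T-N_{\eta(t)})F_t\,dt=\int_0^T\mathbb E[f_{\eta(s)}Z'_{\eta(s)}]\,ds .$$

Centering gives $\mathbb E[f_{\delta(s)}Z'_{\delta(s)}]=0$. Apply Itô's formula to $fZ'$ on $[\delta(s),\eta(s)]$ and integrate over $s$. The last display becomes

$$\mathbb E\int_0^T\big(\delta(u)+\Delta-\eta(u)-\tau\big)\Big[Z_u'(\mathcal L^af)_u+(\eta(u)+\tau)(\nabla f^\top\Sigma\nabla J)_u\Big]du .$$

The first factor is $\Delta$-periodic with mean $\frac\Delta2(1-\frac1n)$. By (10), the middle term of (12) is therefore $\Delta(1-\frac1n)\Lambda(f)+o(\Delta)$.

Now substitute $g=\sqrt\Delta\,\tilde g$ and divide (12) by $\Delta$. The result is a quadratic polynomial on $\mathcal V\times\mathcal Q$ whose coefficients converge to those of

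$$|\tilde g|^2+\langle f,f\rangle+\Big(1-\frac1n\Big)\Lambda(f).$$

The limit is strictly convex, with minimizer $\tilde g=0$ and $f=-\frac12(1-\frac1n)\lambda$. The claims follow. ∎

The bias can be large even in the simplest regulator problem.

**Example 6** Let $dX=a\,dt+dW$, $x_0=1/\sqrt2$, $r=-\frac12(x^2+a^2)$ and $h=-\frac12x^2$. Take the optimal policy $\pi=\mathcal N(-x,\gamma)$. Up to functions of time, $J=-\frac12x^2$ and $q=-\frac12(a+x)^2$. Let $\mathcal Q$ be spanned by $f=x(a+x)$, which parametrizes the feedback gain.

We have $\mathbb E\tilde X_t^2=\frac12$, so $\langle f,f\rangle=\gamma T^2/4$. Also $\overline{\mathcal L^af}=\gamma+1-x^2$ and $\overline{\partial_xf\,\partial_xJ}=-x^2$. The function $y(t)=\mathbb E[\tilde Z_t\tilde X_t^2]$ solves $y'=-2y-t$ with $y(0)=0$. Hence

$$\Lambda(f)=-\int_0^T\Big(y(t)+\frac t2\Big)dt=-\frac{2T-1+e^{-2T}}8 .$$

The updated policy, proportional to $\exp(\hat q^\Delta/\gamma)$, thus converges to $\mathcal N(-\kappa x,\gamma)$ with

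$$\kappa=1+\Big(1-\frac1n\Big)\frac{2T-1+e^{-2T}}{4\gamma T^2}.$$

With $T=1$, $\gamma=0.1$ and two observations per action, one update moves the gain from its optimal value $1$ to about $2.42$. For every $n\ge2$ the error is unbounded as $\gamma\downarrow0$.

We close with the scope of these results. Theorem 1 concerns differentiable losses defined on the whole class $\Theta$, and it uses time-dependent drifts. It does not address losses tailored to one finite-dimensional class, or objectives with extra unknowns such as a drift model. Algorithms that solve the martingale orthogonality conditions are unaffected. For a fixed policy, Theorem 5 confirms that the published discretization, $n=1$, is consistent as the mesh tends to zero. In general this consistency is lost once the state is observed more often than the action is redrawn.

### Acknowledgments

Several ideas are borrowed. Symmetry of second derivatives is used as an integrability condition by Osband (1985), Barnard (1993) and Fissler and Ziegel (2016). Parts (i) and (iii) of Theorem 4 apply the classical least-squares contrast for a drift. Part (ii) adapts the moment criterion of Jia and Zhou (2022) and the kernel loss of Feng et al. (2019). The orthogonality behind the case $n=1$ of Theorem 5 is that of Pan et al. (2022).
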